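\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tent}{tent}

\title{The Memory Cost of Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to learn piecewise-structured rewards on $[0,1]^d$ online, when the discontinuities are smoothed axis-parallel hyperplanes. The data structure of Mirfakhar, Balcan and Beyhaghi for this model uses $O(T^d)$ memory over $T$ rounds. We prove that, in high fixed dimension, every learner with $S\le T$ bits has regret $\Omega(T^{1-O(d^{-1/3})}/S)$, and that regret $\tO(\sqrt T+T/S)$ is attainable. The memory needed for regret $\tO(\sqrt T)$ is therefore $T^{1/2-o_d(1)}$. The tradeoff has a sharp threshold. Average regret $\epsilon$ can be reached in $\tO(\epsilon^{-2})$ rounds with $\tO(\epsilon^{-1})$ bits, but it takes $\epsilon^{-\Theta(d)}$ rounds with $\epsilon^{-0.99}$ bits. The lower bound is unconditional and allows full information and unlimited computation. It holds against an oblivious adversary who uses piecewise-constant rewards and three uniformly placed hyperplanes per round.
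\end{abstract}

\section{Introduction}

Tuning a few real parameters online, such as the prices of several goods or the thresholds of an algorithm, leads to rewards that jump when a parameter crosses an instance-dependent value. If an adversary places the jumps, linear regret is unavoidable. If their positions are slightly random, exponential weights attains regret $\tO(\sqrt T)$ \cite{CK,BDV,HRS}. It is then natural to ask what resources this guarantee requires.

Mirfakhar, Balcan and Beyhaghi \cite{MBB} take up this question for axis-parallel discontinuities in $d$ dimensions. They concentrate on time per round, and their sampling structure occupies $O(T^d)$ memory. A learner who ignores time can simply keep the history, in $O(T)$ words. There are reasons to hope for far less. Each reward is described by a constant number of reals, and so is the best action. Moreover, the standard memory lower bound for experts \cite{SWXZ} gives every expert a fresh random loss in every round, which such short descriptions cannot do.

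We show that memory can be reduced to about $\sqrt T$ and, as the dimension grows, no further. Let $R_d(T,S)$ denote the best expected regret attainable with $S$ bits. Our contributions are the following.
\begin{itemize}
\item \textbf{A memory--regret lower bound.} There is an absolute constant $C$ such that, for every $\beta\in(0,1]$ and $d\ge C/\beta^3$,
\[
R_d(T,S)=\Omega\Big(\min\big\{T/S^{1+\beta},\ T^{1-C/(\beta^3d)}\big\}\Big).
\]
This holds for the smoothest possible adversary, $\sigma=1$. It implies that memory times regret is $\Omega(T^{1-O(d^{-1/3})})$. (Theorem~\ref{thm:main}, Corollary~\ref{cor:main})

\item \textbf{Robustness to the order of moves.} For every $\sigma>1$, the exponent of this product still tends to $1$ if the adversary must fix the reward values before the hyperplanes are drawn. (Theorem~\ref{thm:first})

\item \textbf{Matching upper bounds.} In every fixed dimension, $R_d(T,S)=\tO(\sqrt T+T/S)$. With polylogarithmic memory, the optimal regret is $T^{1-\Theta(1/d)}$. (Theorem~\ref{thm:upper})
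\end{itemize}

The lower bound is the main result; the upper bounds combine known tools. The constant $C$ is large, so the lower bound says nothing about small dimensions. The hard rewards are nonstationary, and we leave the case of i.i.d.\ rewards open.

\subsection{Overview of Results and Techniques}

\paragraph{Actions as Codewords.}
We cut each axis into $u$ intervals, so that an action is an assignment to $d$ variables over an alphabet of size $u$. Three random hyperplanes can pay an expected bonus of order $u^{-3}$ for satisfying any given predicate on three variables. We use such predicates to reward codewords all of whose \emph{features} (triples of symbols) lie in a random set $A_t$. There are only $O(u^3)$ features. The code has $u^{\Omega(d)}$ words, but any set of $u^{2.99}$ features covers half of the features of only $O(u^5)$ of them.

\paragraph{Nested Time Scales.}
The rounds are the leaves of a tree of depth $L=\Omega(d)$ and degree $q$, a small power of $u$. Each node inherits its parent's set and adds a much denser random set. A codeword in the root's set is good in most rounds, but at every scale it is hidden among many more codewords that will soon expire. Although the horizon is $q^L$, the past of any round splits into fewer than $Lq$ complete subtrees. We can thus treat the learner as a protocol with fewer than $Lq$ messages of $S$ bits.

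\paragraph{A Switching Argument.}
Each node also deletes features at a small constant rate. This lets us show that a message depends noticeably on few features, even when several features are removed together. Consider the first message by which half of the features of a codeword have been noticed. Removing the previously unnoticed features from the current root-to-leaf path barely changes the probability of the messages up to that point, while it makes the input far more likely. Since few codewords are ever noticed, with high probability none of them is good in the current round.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:frame} presents the code and the random sets. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds for learning. The appendix contains all proofs.

\section{Related Work}\label{sec:related}

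Smoothed online parameter tuning was introduced by Gupta and Roughgarden \cite{GR}. Cohen-Addad and Kanade \cite{CK} obtained regret $\tO(\sqrt T)$ with logarithmic time per round in one dimension. The regret analysis was extended to higher dimensions by Balcan, Dick and Vitercik \cite{BDV}, and to adaptive adversaries by Haghtalab, Roughgarden and Shetty \cite{HRS}. Our model is the axis-parallel model of \cite{MBB}. We know of no earlier memory lower bound for it.

The closest work on memory concerns $N$ unstructured experts. Srinivas, Woodruff, Xu and Zhou \cite{SWXZ} proved a regret lower bound of order $\min\{T,\sqrt{NT/S}\}$. Peng and Rubinstein \cite{PR}, improving on Peng and Zhang \cite{PZ}, matched it up to logarithmic factors against oblivious adversaries. They ask what the tradeoff becomes when the experts are structured or the losses have succinct descriptions \cite[Section~1.2]{PR}; our results address one such class. Superpolynomial time--space lower bounds for learning go back to Raz \cite{Raz}. Hard instances resampled on nested time scales appear in Blanchard's memory lower bounds for feasibility problems \cite{Bla}.

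Finding a codeword whose symbols lie in random sets is the problem of Yamakawa and Zhandry \cite{YZ}, who derive its query hardness from list recovery. G\"o\"os, Gur, Jain and Li \cite{GGJL} treat a two-party version with independent inputs. From these works we take the idea of stopping when a codeword first enters a short list. Our parties hold correlated inputs, which is why we need the deletions and the switching argument. Lemma~\ref{lem:pivotal} is in the spirit of Chang's inequality \cite{IMR} and of presampling \cite{Unr}.

Our code starts from a superconcentrator \cite{Val} with generic edge weights, a known way to obtain good codes \cite{DL}. Its analysis uses a union bound over fresh table entries, as in tabulation hashing \cite{Tho}. The upper bound uses Smolyak's sparse grids \cite{Smo}.

\section{Model: Smoothed Online Learning with Bounded Memory}\label{sec:model}

In each round $t=1,\dots,T$, the learner picks $x_t\in[0,1]^d$ and then observes a reward $h_t$, formed as in \cite{MBB}:
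\begin{enumerate}
\item \textbf{Partition.} The adversary names at most $k$ axes, with repetition allowed, and for each a distribution on $[0,1]$ with density at most $\sigma$. Independent draws from these distributions give hyperplanes that cut the domain into half-open boxes.
\item \textbf{Rewards.} The adversary assigns a polynomial to each box, so that $h_t$ takes values in $[0,1]$. Degrees and coefficients are bounded by a constant that is at least $1$.
\end{enumerate}
The adversary may use its own coins and all hyperplanes drawn so far, but not the learner's actions. With $H_T=\sum_{t\le T}h_t$, the regret is $\E[\sup_xH_T(x)-\sum_th_t(x_t)]$.

\paragraph{Bounded-Memory Learners.}
A learner with $S\ge1$ bits carries a state in $\{0,1\}^S$ from each round to the next. It knows $t$ and $T$, has a free read-only random tape, and may use any amount of time and space within a round. We let $R_d(T,S)$ be the minimax regret of such learners.

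We treat $d$, $k\ge3$, $\sigma\ge1$ and the bound on the polynomials as constants. Multiplicative constants may depend on them, whereas constants in exponents are absolute. The notation $\tO$ hides a factor $(\log T)^{O(d)}$.

\section{Our Framework: Codewords in a Changing Random Set}\label{sec:frame}

Fix $\delta\in(0,1/2]$ and an integer $L\ge1$. Define the constants
\[
r=\lceil 60(L+1)/\delta\rceil,\qquad n=\lceil 12r/\delta\rceil,\qquad s=n^3,\qquad \kappa=\frac1{4sL}.
\]
For a large prime $u$, put
\[
q=\lfloor u^{\delta/2}\rfloor,\qquad \theta=u^{-14/s},\qquad \rho_j=\theta^{L+1-j}\quad(0\le j\le L).
\]
Asymptotic notation in this construction refers to $u\to\infty$ with $\delta$ and $L$ fixed. A \emph{$p$-random} set contains each element independently with probability $p$.

\subsection{A List-Recoverable Code with Local Checks}

A \emph{linear circuit} is an acyclic directed graph whose vertices hold values in $\F_u$. It has $r$ free inputs. Every other vertex holds a fixed linear combination of its at most two in-neighbors, or zero if it has none. The values at $n$ designated outputs form a word.

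\begin{lemma}\label{lem:circuit}
For large $u$ there is a linear circuit with $d_0\le C_0L/\delta^2$ vertices, where $C_0$ is absolute, whose set $\Code_0\subseteq\F_u^n$ of output words has the following property. Restriction to any $r$ positions is a bijection from $\Code_0$ to $\F_u^r$.
\end{lemma}

The set of \emph{features} is $U=[n]^3\times\F_u^3$. A word $c$ has the $s$ features
\[
\phi(c)=\big\{((i,j,l),(c_i,c_j,c_l)) : i,j,l\in[n]\big\}.
\]

\begin{lemma}\label{lem:code}
For large $u$ there is a set $G\subseteq U$ such that the code $\Code=\{c\in\Code_0:\phi(c)\subseteq G\}$ has the following properties.
\begin{enumerate}
\item[(i)] For every $F\subseteq U$ with $|F|\le u^{3-3\delta}$, only $O(u^5)$ words $c\in\Code$ satisfy $|\phi(c)\cap F|\ge s/2$.
\item[(ii)] With probability $1-o(1)$, a $\rho_0$-random subset of $U$ contains $\phi(c)$ for some $c\in\Code$.
\end{enumerate}
\end{lemma}

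The circuit and $G$ are fixed from now on, and are known to the learner.

\subsection{The Tree of Random Sets}

Take the complete $q$-ary tree of depth $L$. Each node $v$ at depth $j$ receives a $\rho_j$-random set $N_v\subseteq U$ of \emph{additions}. Each non-root node also receives a $\kappa$-random set $\Delta_v\subseteq U$ of \emph{deletions}. All these sets are independent. Define
\[
A_{\mathrm{root}}=N_{\mathrm{root}},\qquad B_v=A_{\mathrm{parent}(v)}\cup N_v,\qquad A_v=B_v\setminus\Delta_v .
\]
Number the leaves $1,\dots,q^L$ from left to right. A codeword whose features lie in $A_{\mathrm{root}}$ loses at most $sL\kappa=1/4$ of them, in expectation, on the way to any leaf. Nevertheless, a small-memory observer almost never predicts a codeword that is present.

\begin{theorem}[Hardness of Prediction]\label{thm:predict}
Suppose an algorithm reads $A_1,A_2,\dots$ in order, keeps $S\le u^{3-5\delta}$ bits between consecutive sets, and names a word $c_t\in\Code$ before reading $A_t$. Then
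\[
\Pr[\phi(c_t)\subseteq A_t]=O(1/u),
\]
uniformly over all algorithms and all $t\le q^L$.
\end{theorem}

\section{Memory Lower Bounds for Smoothed Online Learning}\label{sec:lower}

We give each vertex of the circuit its own axis. In each round, the adversary picks at random either a gate equation or a triple of outputs. It rewards the actions that satisfy the equation, or whose feature at that triple lies in $G\cap A_t$. By Theorem~\ref{thm:predict}, the learner almost always fails one of these tests.

\begin{theorem}[Memory--Regret Tradeoff]\label{thm:main}
There is an absolute constant $C$ with the following property. For every $\beta\in(0,1]$ and $d\ge C/\beta^3$ there is $c_{d,\beta}>0$ such that, for all $T$ and $S$,
\[
R_d(T,S)\ \ge\ c_{d,\beta}\,\min\Big\{\frac{T}{S^{1+\beta}},\ T^{1-C/(\beta^3d)}\Big\}.
\]
The adversary uses three hyperplanes per round. They have uniform positions and are i.i.d.\ across rounds. The rewards are piecewise constant, with values in $\{0,\frac12,1\}$.
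\end{theorem}

\begin{corollary}\label{cor:main}
Let $d\ge C$.
\begin{enumerate}
\item[(a)] For all $S\le T$, we have $S\cdot R_d(T,S)=\Omega\big(T^{1-2(C/d)^{1/3}}\big)$.
\item[(b)] For all $S\le T^{1/d}$, we have $R_d(T,S)=\Omega(T^{1-C/d})$.
\item[(c)] Fix $\beta\in(0,1)$ with $d\ge C/\beta^3$. For small $\epsilon$, if $S\le\epsilon^{-(1-\beta)}$ and $R_d(T,S)\le\epsilon T$, then $T=\Omega(\epsilon^{-\beta^3d/C})$.
\end{enumerate}
\end{corollary}

The adversary of Theorem~\ref{thm:main} looks at the hyperplanes before it assigns rewards. In the model of \cite{CK}, the values are fixed first. The tradeoff survives this restriction, at the price of a larger dimension.

\begin{theorem}[Values Fixed in Advance]\label{thm:first}
For every $\sigma>1$ and $\varepsilon>0$ there is a dimension $d$ in which every learner with $S\le T$ bits has regret $\Omega(T^{1-\varepsilon}/S)$ against an adversary of the following kind. It uses at most two hyperplanes per round and piecewise-constant rewards, and it fixes all densities and reward values before any hyperplane is drawn.
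\end{theorem}

\section{Matching Upper Bounds}\label{sec:upper}

\begin{theorem}[Regret with Bounded Memory]\label{thm:upper}
In every fixed dimension, $R_d(T,S)=\tO(\sqrt T+T/S)$. Moreover, polylogarithmic memory suffices for regret $\tO(T^{1-1/(d+2)})$.
\end{theorem}

For the first bound, the learner stores cumulative rewards only on a sparse grid. The interpolation error is small in expectation because hyperplanes on different axes are independent. This bound matches Corollary~\ref{cor:main}(a) as $d\to\infty$. It also shows that $\tO(\epsilon^{-1})$ bits and $\tO(\epsilon^{-2})$ rounds suffice for average regret $\epsilon$, so the memory threshold in part (c) cannot be raised.

The second bound applies \cite{PR} to a coarse grid. It matches part (b), and part (c) for fixed $\beta$, up to the constant in the exponent.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}
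\textbf{Roadmap to the Appendix}
\begin{itemize}
\item Appendix~\ref{app:code} builds the code.
\item Appendix~\ref{app:predict} proves that prediction is hard. It uses the code only through Lemma~\ref{lem:code}(i).
\item Appendix~\ref{app:embed} turns the random sets into smoothed rewards and proves the results of Section~\ref{sec:lower}.
\item Appendix~\ref{app:upper} proves the upper bounds.
\end{itemize}

\section{Construction of the Code (Section~\ref{sec:frame})}\label{app:code}

\subsection{Proof of Lemma~\ref{lem:circuit}}

Valiant \cite{Val} proved that for every $n$ there is an acyclic directed graph with $n$ inputs, $n$ outputs, and $O(n)$ vertices and edges, in which any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths. The implied constant is absolute. Replace the edges entering each vertex by a binary tree. This makes all in-degrees at most two and preserves both properties. The number of vertices is then at most $C_0L/\delta^2$.

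Keep $r$ inputs free, set the others to zero, and put an indeterminate weight on each edge. For any $r$ outputs, the determinant of the map from the free inputs to these outputs is a polynomial in the weights. It is nonzero, because weight $1$ on $r$ disjoint paths and weight $0$ elsewhere gives a permutation matrix. The product of these $\binom nr$ polynomials has degree bounded in terms of $n$. For large $u$ it is therefore nonzero at some choice of weights in $\F_u$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Let $G$ be $p$-random, where $p^s=u^{-(1-\delta/2)r}$. We show that each property holds with probability $1-o(1)$.

Put $\alpha=\delta/4$, so that $\alpha n/3\ge r$. Say that $F\subseteq U$ \emph{touches} $c$ if $|\phi(c)\cap F|\ge\alpha s$. Say that $\Sigma\subseteq\F_u$ \emph{captures} $c$ if $c_i\in\Sigma$ for at least $r$ positions $i$. By Lemma~\ref{lem:circuit},
\begin{equation}\label{eq:capture}
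\text{a set $\Sigma$ captures at most $2^n|\Sigma|^r$ words of $\Code_0$.}
\end{equation}

\paragraph{Step 1: From features to symbols.}
\emph{Let $\ell\ge1$ and $|F|\le\ell^3$. There are at most $3\ell^3$ sets of at most $\ell$ symbols such that every word touched by $F$ is captured by one of them.}

Let $\bar F\subseteq\F_u^3$ be the set of symbol triples that occur in $F$. Define
\[
\Sigma_{a,b}=\{z:(a,b,z)\in\bar F\},\qquad
\Sigma_a=\{b:|\Sigma_{a,b}|>\ell\},\qquad
\Sigma_*=\{a:|\Sigma_a|>\ell\}.
\]
At most $2\ell^3+1$ of these sets are nonempty. Call one \emph{short} if it has at most $\ell$ elements. The set $\Sigma_*$ is short because $|\bar F|\le\ell^3$. Whenever $(c_i,c_j,c_l)\in\bar F$, one of three alternatives holds:
\[
c_l\in\Sigma_{c_i,c_j}\text{ and this set is short};\qquad
c_j\in\Sigma_{c_i}\text{ and this set is short};\qquad
c_i\in\Sigma_*.
\]
If $F$ touches $c$, some alternative holds for at least $\alpha n^3/3$ index triples. By averaging, we can fix $(i,j)$, $(i,l)$ or $(j,l)$, respectively, so that it holds for at least $\alpha n/3\ge r$ values of the remaining index. Hence a single short set captures $c$.

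\paragraph{Step 2: From symbols to features.}
\emph{With probability $1-o(1)$, for every nonempty $\Sigma$ with $|\Sigma|\le u^{1-\delta}$, some set of at most $s|\Sigma|$ features touches all words of $\Code$ captured by $\Sigma$.}

Let $\ell=|\Sigma|$. Greedily choose captured words of $\Code$, each untouched by the union of the features of its predecessors. If the process stops before $\ell$ words are chosen, this union is the required set. Otherwise, $\ell$ captured words together have at least $(1-\alpha)s\ell$ distinct features, all in $G$. By \eqref{eq:capture}, the probability that this happens for some $\Sigma$ is at most
\[
\sum_{\ell\ge1}u^{\ell}\,\big(2^nu^{(1-\delta)r}\big)^{\ell}\,p^{(1-\alpha)s\ell}
\ \le\ \sum_{\ell\ge1}\big(2^nu^{1-\delta r/4}\big)^{\ell}=o(1).
\]
Here we used $(1-\delta/4)(1-\delta/2)\ge1-3\delta/4$ and $\delta r/4\ge30$.

\paragraph{Step 3: Iteration.}
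Suppose the conclusion of Step 2 holds. Let $\Lambda(z)$ be the largest number of words of $\Code$ touched by a set of at most $z$ features. For $1\le z\le u^{3-3\delta}$, combining Step 1 with Step 2 and with \eqref{eq:capture} gives, respectively,
\[
\Lambda(z)\le3z\,\Lambda(sz^{1/3})\qquad\text{and}\qquad\Lambda(z)\le3z\cdot2^nz^{r/3}.
\]
Put $z_0=u^{3-3\delta}$ and $z_{i+1}=sz_i^{1/3}$. For $i\le r$ and large $u$, we have $1\le z_i\le z_0$ and $z_i=O(u^{3^{1-i}})$. Apply the first inequality at $z_0,\dots,z_{r-1}$ and the second at $z_r$:
\[
\Lambda(z_0)=O\big(z_0z_1\cdots z_r\cdot z_r^{r/3}\big)=O\big(u^{9/2+r3^{-r}}\big)=O(u^5).
\]
Since $\alpha\le1/2$, this proves (i).

\paragraph{Step 4: Existence of codewords.}
Let $A$ be $\rho_0$-random and independent of $G$. Let $X$ count the words $c\in\Code_0$ with $\phi(c)\subseteq G\cap A$. Each word is counted with probability
\[
w=(p\rho_0)^s=u^{-(1-\delta/2)r-14(L+1)}\ge u^{-(1-\delta/4)r}.
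\]
Two words that agree in $a$ positions share $a^3$ features. Hence $\E[X^2]/\E[X]^2=\E[w^{-(a/n)^3}]$, where $a$ is the number of agreements between two independent uniform words of $\Code_0$.

The case $a=0$ contributes at most $1$. If $a\ge r$, the words are equal, and this case contributes $u^{-r}/w=o(1)$. Each value $1\le a<r$ has probability at most $\binom nau^{-a}$, and it satisfies $w^{-(a/n)^3}\le u^{ra/n}\le u^{a/2}$. These values thus contribute $o(1)$ in total.

By Chebyshev's inequality, $\Pr[X=0]=o(1)$. By Markov's inequality, $\Pr[X=0\mid G]=o(1)$ with probability $1-o(1)$ over $G$. This proves (ii). \qed

\section{Hardness of Prediction: Proof of Theorem~\ref{thm:predict}}\label{app:predict}

\subsection{The Features on Which a Message Depends}

In this subsection, $K:2^U\to[0,1]$ is arbitrary, $\Delta$ is $\kappa$-random, and
\[
f(B)=\E\,K(B\setminus\Delta).
\]
Suppose $f(B)>0$. A feature $e$ is \emph{$\gamma$-pivotal} for $(f,B)$ if there is a \emph{witness} $E\subseteq U\setminus\{e\}$ with $|E|<s$ and
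\[
\big|f(B\setminus E)-f(B\setminus(E\cup\{e\}))\big|\ge\gamma f(B).
\]

\begin{lemma}[Few pivotal features]\label{lem:pivotal}
At most $\dfrac{s\ln(1/f(B))}{2\gamma^2\kappa^{2s}}$ features are $\gamma$-pivotal for $(f,B)$.
\end{lemma}

\begin{proof}
Choose a maximal sequence of pivotal features $e_1,\dots,e_M$, with witnesses $E_1,\dots,E_M$, such that $e_j\notin\bigcup_{i<j}(E_i\cup\{e_i\})$. By maximality, there are at most $sM$ pivotal features. Put
\[
X_j=\pm\one[E_j\subseteq\Delta]\,\big(\one[e_j\in\Delta]-\kappa\big),
\]
with signs chosen below. Condition on all membership bits of $\Delta$ except that of $e_j$. Then $X_1,\dots,X_{j-1}$ are fixed, while $X_j$ has mean zero and lies in an interval of length $1$. Applying Hoeffding's lemma for $j=M,\dots,1$ gives
\[
\E\exp\Big(\lambda\sum_jX_j\Big)\le\exp(M\lambda^2/8).
\]

Let $Q$ be the law of $\Delta$ reweighted by $K(B\setminus\Delta)/f(B)$, a factor that is at most $1/f(B)$. For every $E$, we have $Q(E\subseteq\Delta)=\kappa^{|E|}f(B\setminus E)/f(B)$. Therefore
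\[
\E_QX_j=\pm\kappa^{|E_j|+1}\,\frac{f(B\setminus(E_j\cup\{e_j\}))-f(B\setminus E_j)}{f(B)}\ \ge\ \kappa^s\gamma
\]
for the appropriate sign. For $\lambda>0$, Jensen's inequality now gives
\[
\lambda M\kappa^s\gamma\le\ln\E_Q\exp\Big(\lambda\sum_jX_j\Big)\le\ln(1/f(B))+M\lambda^2/8 .
\]
Taking $\lambda=4\kappa^s\gamma$ yields $2M\kappa^{2s}\gamma^2\le\ln(1/f(B))$.
\end{proof}

From now on, let $\gamma_j=(8s)^{-j}/(Lq)$, and let \emph{pivotal} mean $\gamma_{s+1}$-pivotal. The next lemma splits the features of a word into a noticed part $D$ and a remainder. Removing features of the remainder changes $f$ little and leaves all of $D$ pivotal.

\begin{lemma}[Noticed features]\label{lem:gap}
Suppose $f(B)>0$, and let $\Phi\subseteq U$ have $s$ elements. There is $D\subseteq\Phi$ such that, for every $I\subseteq\Phi\setminus D$:
\begin{enumerate}
\item[(a)] $|f(B\setminus I)-f(B)|\le f(B)/(8Lq)$;
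\item[(b)] every $e\in D$ is pivotal for $(f,B\setminus I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in\Phi$, let
\[
\iota(e)=\max_{E\subseteq\Phi\setminus\{e\}}\big|f(B\setminus E)-f(B\setminus(E\cup\{e\}))\big|\big/f(B).
\]
One of the $s+1$ intervals $[\gamma_{j+1},\gamma_j)$, $0\le j\le s$, contains none of these $s$ numbers. Fix such a $j$ and put $D=\{e:\iota(e)\ge\gamma_j\}$. Removing the elements of $I$ one at a time shows that, for every $E\subseteq\Phi$,
\begin{equation}\label{eq:gap}
\big|f(B\setminus(E\cup I))-f(B\setminus E)\big|\le s\gamma_{j+1}f(B)=\gamma_jf(B)/8 .
\end{equation}
The case $E=\emptyset$ gives (a).

For $e\in D$, take $E$ attaining $\iota(e)$, and apply \eqref{eq:gap} to both $E$ and $E\cup\{e\}$. This gives
\[
\big|f((B\setminus I)\setminus E)-f((B\setminus I)\setminus(E\cup\{e\}))\big|
\ge\tfrac34\gamma_jf(B)\ge\tfrac23\gamma_jf(B\setminus I),
\]
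where the last step uses (a). Since $\frac23\gamma_j\ge\gamma_{s+1}$, part (b) follows.
\end{proof}

\subsection{Reducing the Past to a Short Protocol}

By averaging over the random tape, we may assume the algorithm is deterministic. Fix a leaf $t$, and let $v_0,\dots,v_L=t$ be the path to it from the root. Let $w_1,\dots,w_P$ be all the left siblings of $v_1,\dots,v_L$, in time order. Then $P<Lq$, and the subtrees of these nodes partition rounds $1,\dots,t-1$ into consecutive blocks.

The \emph{configuration} $\omega$ consists of the additions and deletions on the path, together with the additions $N_{w_1},\dots,N_{w_P}$. It determines $A_t$ and the sets $B_i:=B_{w_i}$.

Let $Y_i$ be the memory state after block $i$, and let $y_0$ be the initial state. For a sequence of states $y$, let $K_i(A)$ be the probability that block $i$ takes the algorithm from $y_{i-1}$ to $y_i$ when $A_{w_i}=A$. Put $f_i(B)=\E K_i(B\setminus\Delta)$, suppressing the dependence on $(y_{i-1},y_i)$. The deletions at $w_i$ and all random sets below $w_i$ are independent across $i$ and independent of $\omega$. Hence
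\begin{equation}\label{eq:product}
\Pr[Y_1=y_1,\dots,Y_\tau=y_\tau\mid\omega]=\prod_{i\le\tau}f_i(B_i).
\end{equation}

Call step $i$ \emph{typical} if $f_i(B_i)\ge2^{-S}u^{-2}$. There are only $2^S$ states, so each step is atypical with probability at most $u^{-2}$.

For $\tau\le P$, define a list $\mathcal L_\tau(\omega,y_{\le\tau})\subseteq\Code$ as follows. It is empty if $f_i(B_i)<2^{-S-1}u^{-2}$ for some $i\le\tau$. Otherwise, let $F$ be the set of features that are pivotal for some $(f_i,B_i)$ with $i\le\tau$, and list the words with $|\phi(c)\cap F|\ge s/2$. Since $\gamma_{s+1}=\Omega(1/q)$, Lemma~\ref{lem:pivotal} gives
\[
|F|=O\big(q^3(S+\log u)\big)=O(u^{3-7\delta/2})\le u^{3-3\delta}
\]
for large $u$. So $|\mathcal L_\tau|=O(u^5)$ always, by Lemma~\ref{lem:code}(i). Finally, let $\mathcal L_{P+1}=\{c_t\}$, which is determined by $y_P$.

\subsection{The Switching Argument}

For a run of positive probability and a word $c$, let $D_i(c)$ be a fixed choice of the set given by Lemma~\ref{lem:gap} for $(f_i,B_i,\phi(c))$. Write $D_{\le\tau}(c)=\bigcup_{i\le\tau}D_i(c)$.

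Take $1\le\tau\le P+1$, a word $c\in\Code$, and a set $I\subseteq\phi(c)$ with $|I|>s/2$. Let $\mathcal E(\tau,c,I)$ be the event that
\begin{itemize}
\item $I\subseteq A_t$ and $I\cap D_{\le\tau-1}(c)=\emptyset$;
\item if $\tau\le P$, steps $1,\dots,\tau$ are typical and $|D_{\le\tau}(c)|\ge s/2$;
\item if $\tau=P+1$, the output $c_t$ equals $c$.
\end{itemize}
This event depends only on $\omega$ and the first $\min\{\tau,P\}$ states.

Suppose all steps are typical and $\phi(c_t)\subseteq A_t$. Then one of these events occurs. Indeed, take $c=c_t$, let $\tau$ be the first index with $|D_{\le\tau}(c)|\ge s/2$, or $P+1$ if there is none, and put $I=\phi(c)\setminus D_{\le\tau-1}(c)$.

\begin{lemma}[Switching]\label{lem:switch}
For large $u$, we have $\Pr[\mathcal E(\tau,c,I)]\le2(8\theta)^{|I|}\Pr[c\in\mathcal L_\tau]$.
\end{lemma}

\begin{proof}
Map $\omega$ to a configuration $\omega'$ by making two changes:
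\begin{enumerate}
\item remove $I$ from each of $N_{v_0},\dots,N_{v_L}$;
\item if $\tau\le P$, add to $N_{w_\tau}$ the set $I\cap A_{\mathrm{parent}(w_\tau)}$, computed in $\omega$.
\end{enumerate}
Each path set $A_{v_j}$ becomes $A_{v_j}\setminus I$. So for $i<\tau$, the set $B_i$ becomes $B_i'=B_i\setminus I_i$ for some $I_i\subseteq I$. When $\tau\le P$, the second change ensures that $B'_\tau=B_\tau$. Below, products run over $i\le\min\{\tau,P\}$, and $y$ denotes that many states.

\emph{The messages remain likely.} Let $(\omega,y)\in\mathcal E(\tau,c,I)$. For $i<\tau$, the set $I_i$ is disjoint from $D_i(c)$. Lemma~\ref{lem:gap}(a) and $P<Lq$ give
\begin{equation}\label{eq:messages}
\prod_if_i(B_i)\le2\prod_if_i(B_i').
\end{equation}

\emph{The word is listed.} We claim that $c\in\mathcal L_\tau(\omega',y)$. For $\tau=P+1$, this holds because $y$ is unchanged. For $\tau\le P$, typicality and Lemma~\ref{lem:gap}(a) give $f_i(B_i')\ge2^{-S-1}u^{-2}$ for all $i\le\tau$. By Lemma~\ref{lem:gap}(b), with $I_\tau=\emptyset$, every element of $D_i(c)$ is pivotal for $(f_i,B_i')$. These sets together contain at least $s/2$ features of $c$, which proves the claim.

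\emph{The configuration becomes much more likely.} We claim that, for each $\omega'$,
\begin{equation}\label{eq:fiber}
\sum_{\omega\mapsto\omega',\ I\subseteq A_t(\omega)}\Pr[\omega]\le(8\theta)^{|I|}\Pr[\omega'].
\end{equation}
The distribution, the map and the condition $I\subseteq A_t$ all factor over features. It therefore suffices to prove a ratio of at most $8\theta$ for a single $e\in I$.

Only the path addition bits of $e$ and the bit $b=\one[e\in N_{w_\tau}]$ can change. Let $b'$ be the value of this bit in $\omega'$, and let $\nu$ be the probability of that value. (If $\tau=P+1$, there is no such bit; take $\nu=1$ and use only the first case below.) In $\omega'$, all path addition bits of $e$ are zero. Since $\sum_j\rho_j\le2\theta\le\frac12$, the bits in question have probability at least $\nu/2$. Preimages are of two kinds.
\begin{itemize}
\item We may have $b=b'$. Since $e\in A_t$, some path addition bit equals $1$. These preimages have total probability at most $2\theta\nu$.
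\item We may have $b=0$ and $b'=1$. Let $j$ be the depth of $w_\tau$, so that $\nu=\rho_j$. Then $e\in A_{v_{j-1}}$, so $e$ was added at a depth less than $j$. These preimages have total probability at most $\sum_{i<j}\rho_i\le2\theta\rho_j=2\theta\nu$.
\end{itemize}
The ratio is at most $4\theta\nu/(\nu/2)=8\theta$, which proves \eqref{eq:fiber}.

Combining \eqref{eq:product}, \eqref{eq:messages} and \eqref{eq:fiber}, we get
\[
\Pr[\mathcal E(\tau,c,I)]
\le2(8\theta)^{|I|}\sum_{(\omega',y):\,c\in\mathcal L_\tau(\omega',y)}\Pr[\omega']\prod_if_i(B_i')
=2(8\theta)^{|I|}\Pr[c\in\mathcal L_\tau].\qedhere
\]
\end{proof}

To finish the proof of Theorem~\ref{thm:predict}, sum Lemma~\ref{lem:switch} over $\tau$, $c$, and the at most $2^s$ choices of $I$. We have $\sum_c\Pr[c\in\mathcal L_\tau]=\E|\mathcal L_\tau|=O(u^5)$ and $\theta^{s/2}=u^{-7}$. Hence, for large $u$,
\[
\Pr[\phi(c_t)\subseteq A_t]\le Pu^{-2}+(P+1)\,2^{s+1}(8\theta)^{s/2}\cdot O(u^5)=O(q/u^2)=O(1/u).
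\]
\hfill$\square$

\section{From Random Sets to Smoothed Rewards (Section~\ref{sec:lower})}\label{app:embed}

To encode an alphabet of size $a$ on one axis, cut $[0,1]$ into $a$ equal intervals. Let $\sym(z)$ be the symbol of the interval containing $z$. Let $\psi(z)$ be $+1$ on the left half of each interval and $-1$ on the right half. Put $\tent(z)=2a\cdot\operatorname{dist}(z,\frac1a\mathbb Z)$. This function lies in $[0,1]$ and equals $1$ at the midpoints. Since $\psi$ integrates to zero over each interval, every function $\chi$ on the alphabet satisfies
\begin{equation}\label{eq:tent}
\int_0^x\chi(\sym z)\,\psi(z)\,dz=\frac{\chi(\sym x)\tent(x)}{2a}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The tests.}
Treat the $d_0$ vertices of the circuit as variables over $\F_u$. In round $t$ there are $m\le d_0+s$ \emph{tests}, each a $\{0,1\}$-valued predicate:
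\begin{itemize}
\item for each non-free vertex, that its linear equation holds;
\item for each $(i,j,l)\in[n]^3$, that the feature read from outputs $i,j,l$ lies in $G\cap A_t$.
\end{itemize}
After padding, each test $\pi$ reads a set $J_\pi$ of exactly three variables, and $J_\pi$ does not depend on $t$. If an assignment passes all tests, its output word $c$ lies in $\Code$ and satisfies $\phi(c)\subseteq A_t$.

\paragraph{The rewards.}
Let $d\ge d_0$ and $T\le q^L$. Give each variable an axis with alphabet $\F_u$. In round $t$, choose a uniformly random test $\pi$ and independent uniform positions $z_i$ for $i\in J_\pi$. Set
\[
h_t(x)=\frac12+\frac12\,\pi\big((\sym z_i)_{i\in J_\pi}\big)\prod_{i\in J_\pi}\psi(z_i)\,\one[x_i\ge z_i].
\]
This adversary has the form stated in the theorem. Applying \eqref{eq:tent} on each of the three axes gives, with $\mu=1/(16mu^3)$,
\begin{equation}\label{eq:mean}
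\E[h_t(x)\mid A_t]=\frac12+\mu\sum_\pi\pi\big((\sym x_i)_{i\in J_\pi}\big)\prod_{i\in J_\pi}\tent(x_i).
\end{equation}

\paragraph{The regret.}
Let $S\le u^{3-5\delta}$. The learner's observation in round $t$ is a function of $A_t$ and fresh coins. So the learner yields an algorithm as in Theorem~\ref{thm:predict}: it names the output word encoded by $x_t$ if that word is in $\Code$, and an arbitrary word of $\Code$ otherwise. Hence $x_t$ fails some test with probability $1-o(1)$. The fresh coins are independent of $(x_t,A_t)$, so \eqref{eq:mean} gives
\[
\E\,h_t(x_t)\le\tfrac12+\mu(m-1+o(1)).
\]

By Lemma~\ref{lem:code}(ii), with probability $1-o(1)$ some $c^*\in\Code$ has $\phi(c^*)\subseteq A_{\mathrm{root}}$. Choose it as a function of $A_{\mathrm{root}}$. Let $x^*$ encode, by midpoints, the evaluation of the circuit that outputs $c^*$; if there is no such word, let $x^*$ be arbitrary. When $c^*$ exists, $x^*$ fails at most $sL\kappa=1/4$ tests in expectation. Thus
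\[
\E\,h_t(x^*)\ge\tfrac12+\mu(m-\tfrac14-o(1)).
\]
The error terms are uniform in $t$ and in the learner. So for all primes $u\ge u_0(\delta,L)$, the regret is at least $\mu T/2=\Omega(T/u^3)$.

\paragraph{The parameters.}
Put $C=768C_0$, $\delta=\beta/4$ and $L=\lfloor\delta^2d/C_0\rfloor$. Then $d\ge d_0$. Since $d\ge C/\beta^3$, we also have $L\ge\delta^2d/(2C_0)\ge1$. By Bertrand's postulate, choose a prime $u$ that is at least, and at most a constant times,
\begin{equation}\label{eq:prime}
\max\big\{u_0,\ S^{1/(3-5\delta)},\ (2T^{1/L})^{2/\delta}\big\}.
\end{equation}
Then $S\le u^{3-5\delta}$ and $T\le q^L$. Finally, $3/(3-5\delta)\le1+\beta$ and $6/(\delta L)\le C/(\beta^3d)$, so $u^3=O\big(S^{1+\beta}+T^{C/(\beta^3d)}\big)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

For (a), write $S=T^a$ with $a\in[0,1]$. Put $\eta=(C/d)^{1/3}$ and $a'=\max\{a,\eta\}$. Let $\beta$ be the smallest number of the form $2^{-j}$ that is at least $\eta/a'$. Then $\eta\le\beta\le1$, so $d\ge C/\beta^3$, and only finitely many values of $\beta$ occur for each $d$. Moreover,
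\[
a\beta\le2\eta\qquad\text{and}\qquad C/(\beta^3d)=(\eta/\beta)^3\le a'\le a+\eta .
\]
Both terms in Theorem~\ref{thm:main} are therefore at least $T^{1-2\eta}/S$.

For (b), take $\beta=1$. For (c), note that $S^{-(1+\beta)}\ge\epsilon^{1-\beta^2}$, which exceeds $\epsilon/c_{d,\beta}$ for small $\epsilon$. So $R_d(T,S)\le\epsilon T$ forces $c_{d,\beta}T^{-C/(\beta^3d)}\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:first}}

Fix an integer $g\ge1$, and write the elements of $\F_u$ with $g$ digits in base $b=\lceil u^{1/g}\rceil$. Give each digit of each circuit variable an axis with $b$ symbols. Give each test an axis with $u^3$ symbols, which holds a local copy of the test's three variables.

There are two kinds of \emph{checks}. A \emph{test check} asks that a test accept its local copy. A \emph{link check} asks that one digit of a local copy equal the symbol on the corresponding digit axis. The numbers of axes and checks do not depend on $u$. If all checks pass, the local copies come from a single assignment that passes all tests.

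Put $\lambda=\min\{1,\sigma-1\}$. Given an axis with $a$ symbols and a predicate $\chi$, draw a uniform sign $\xi$. Then draw $z$ from the density $1+\lambda\xi\,\chi(\sym z)\psi(z)$, which is at most $\sigma$. By \eqref{eq:tent}, the \emph{probe} $Z(x)=\xi\,\one[x\ge z]$ satisfies
\[
\E Z(x)=\lambda\,\chi(\sym x)\tent(x)/(2a).
\]
In each round, choose a uniformly random check.
\begin{itemize}
\item For a test check, let $Z$ be a probe for the test's predicate, and set $h_t=\frac12+\frac{\lambda}{4b^2}Z$.
\item For a link check, draw a uniform digit value. Let $Z$ and $Z'$ be independent probes on the two axes, each for the predicate that the relevant digit has this value. Set $h_t=\frac12+\frac12ZZ'$.
\end{itemize}
The densities and reward values depend only on $A_t$, the check, the digit value and the signs. All of these can be drawn before any hyperplane.

In both cases, the mean reward is $\frac12$ plus $\lambda^2/(8u^3b^2)$ times the indicator of the check, multiplied by the tents of its axes. This has the form of \eqref{eq:mean}. As before, the learner fails some check with probability $1-o(1)$. The comparator, with consistent digits and copies, fails at most $\frac14+o(1)$ checks in expectation. With $u$ chosen as in \eqref{eq:prime}, the regret is therefore $\Omega(T/u^{3+2/g})$.

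Choose $\delta$ and $g$ so that $(3+2/g)/(3-5\delta)\le1+\varepsilon$, and then take $L\ge10/(\delta\varepsilon)$. For $S\le T$, this gives $u^{3+2/g}=O(S^{1+\varepsilon}+T^\varepsilon)=O(ST^\varepsilon)$. \qed

\section{Upper Bounds: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $[z]_j$ be the largest element of $\{0,2^{-j},\dots,1-2^{-j}\}$ that is at most $z$. Let $\mathcal G_J=\{0,2^{-J},\dots,1-2^{-J}\}^d$.

\paragraph{Discretization.}
Cut each axis into $2^J$ closed intervals, giving $d2^J$ slabs. Rounding $x$ down to $\mathcal G_J$ changes $h_t(x)$ by $O(2^{-J})$, unless a hyperplane of round $t$ lies in one of the $d$ slabs within which the rounding takes place. For a fixed slab, let $Z$ count the rounds in which it contains a hyperplane. Given the past, each round counts with probability at most $k\sigma2^{-J}$. Hence $\E e^Z\le\exp(2k\sigma T2^{-J})$, and the expected maximum of $Z$ over all slabs is at most $\ln(d2^J)+2k\sigma T2^{-J}$. So, for $J\ge1$,
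\begin{equation}\label{eq:grid}
\E\Big[\sup_xH_T(x)-\max_{x\in\mathcal G_J}H_T(x)\Big]=O(T2^{-J}+J).
\end{equation}

\paragraph{Polylogarithmic memory.}
By \cite[Theorem~1.1]{PR}, there is an algorithm for $N$ experts that uses $\operatorname{polylog}(NT)$ space and, against an oblivious adversary, has regret $\sqrt{NT}\operatorname{polylog}(NT)$ with probability $1-(NT)^{-\omega(1)}$. It applies here because our rewards do not depend on the learner's actions. Run it on $\mathcal G_J$ with $2^J=\Theta(T^{1/(d+2)})$. Together with \eqref{eq:grid}, this gives regret $\tO(T^{1-1/(d+2)})$.

\paragraph{Sparse-grid approximation.}
Now let $J=\lceil\log_2T\rceil$. Let $Q_{i,j}$ be the operator that evaluates a function after replacing $x_i$ by $[x_i]_j$, and set $Q_{i,-1}=0$. For $\mathbf j\in\{0,\dots,J\}^d$, put
\[
\nabla_{\mathbf j}=\prod_{i=1}^d(Q_{i,j_i}-Q_{i,j_i-1}),\qquad|\mathbf j|=\sum_ij_i .
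\]
By telescoping, $h=\sum_{\mathbf j}\nabla_{\mathbf j}h$ on $\mathcal G_J$. The function $\nabla_{\mathbf j}h$ is determined by the values of $h$ at $2^{|\mathbf j|}$ fixed points. We claim that, for each fixed $x$,
\begin{equation}\label{eq:mixed}
\E\big[\,|\nabla_{\mathbf j}h_t(x)|\ \big|\ \text{past}\big]=O(2^{-|\mathbf j|}).
\end{equation}

Let $V=\{i:j_i\ge1\}$. Let $W\subseteq V$ be the set of axes $i$ on which a hyperplane of round $t$ falls in the closed interval from $[x_i]_{j_i-1}$ to $[x_i]_{j_i}$. This interval has length at most $2^{-j_i}$. By independence,
\[
\Pr[W=W_0\mid\text{past}]\le\prod_{i\in W_0}k\sigma2^{-j_i}.
\]
Expanding the differences along $W$ writes $\nabla_{\mathbf j}h_t(x)$ as a signed sum of at most $2^d$ terms. Each term is a mixed difference, along $V\setminus W$, of a single polynomial with bounded degree and coefficients. It is therefore $O(\prod_{i\in V\setminus W}2^{-j_i})$. Summing over $W_0$ proves \eqref{eq:mixed}.

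\paragraph{The learner.}
Fix an integer $0\le b\le J$. Let $\bar h_t$ be $h_t$ rounded down to a multiple of $1/T$, and put $g_t=\sum_{|\mathbf j|\le b}\nabla_{\mathbf j}\bar h_t$. Then $|g_t|=O(J^d)$. By \eqref{eq:mixed}, every $x\in\mathcal G_J$ satisfies
\begin{equation}\label{eq:bias}
\E\big[\,|h_t(x)-g_t(x)|\ \big|\ \text{past}\big]=O(J^d2^{-b}).
\end{equation}
The learner stores the running sums of $\bar h_t$ at the $O(J^d2^b)$ points that determine $g_t$. This takes $O(J^{d+1}2^b)$ bits. By linearity, these sums determine the running sum of $g_t$ on all of $\mathcal G_J$.

The learner plays exponential weights on $\mathcal G_J$ with rewards $g_t$. Its regret for these rewards is $O(J^d\sqrt{T\ln|\mathcal G_J|})=\tO(\sqrt T)$ \cite{CL}. Given the past, $x_t$ is independent of $h_t$, so \eqref{eq:bias} yields
\[
\E\sum_t(g_t-h_t)(x_t)=\tO(T2^{-b}).
\]
For each $x\in\mathcal G_J$, the sum $\sum_t(h_t-g_t)(x)$ is a martingale with increments $O(J^d)$, plus a drift of at most $\tO(T2^{-b})$. Azuma's inequality and a union bound over $\mathcal G_J$ give
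\[
\E\max_{x\in\mathcal G_J}\sum_t(h_t-g_t)(x)=\tO(\sqrt T+T2^{-b}).
\]
With \eqref{eq:grid}, the total regret is $\tO(\sqrt T+T2^{-b})$.

Take the largest $b\le J$ for which the sums fit in $S$ bits. This gives regret $\tO(\sqrt T+T/S)$. If no $b$ fits, then $S$ is polylogarithmic and the bound is trivial. \qed

\end{document}
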